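\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Phase Transitions with Arbitrary Noise Dependence in Spectral Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the critical value of spectral community detection can depend on Erd\H{o}s--R\'enyi noise. Two arbitrary communities of $n/2$ nodes are joined by random edges of probability $p$, each absent edge is then inserted with a fixed probability $q$, and the nodes are clustered by the Fiedler vector of the unnormalized Laplacian. Results of Chen and Hero give a critical value of $p$ that is independent of $q$ up to an additive $o(1)$. We show that in relative terms the dependence on $q$ can be essentially arbitrary when the critical value has order $\kappa_n$, with $1/n\ll\kappa_n\ll(n\log n)^{-1/2}$. For every continuous $f>0$ on $[0,1)$ we construct communities whose detectability falls from $1$ to $1/2$ at $p\sim f(q)\kappa_n$. The possible curves $f$ are exactly the pointwise limits of nonnegative continuous functions, and both ends of the range of $\kappa_n$ are sharp. The proof rests on an approximation theorem for arbitrary communities of minimum degree $d$. When the number of noise edges per node lies between $d$ and $d^2$, with logarithmic margins, and $p=O(q/d)$, the noise acts on the bottom of the spectrum as a deterministic potential that attracts eigenvectors to nodes of low degree.
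\end{abstract}

\section{Introduction}

Community detection asks for a division of the nodes of a graph into groups, using only the pattern of edges. Let $A$ be the adjacency matrix of an undirected graph on $n$ nodes, let $\one$ be the all-one vector, and let $L=\operatorname{diag}(A\one)-A$ be the graph Laplacian. Write $\cH=\one^\perp$. The algebraic connectivity is
\begin{equation}
\lambda_2(L)=\min_{z\in\cH,\ \|z\|=1}z^TLz,
\end{equation}
and a minimizer $y$ is called a Fiedler vector \cite{Fiedler}. We consider the following standard method:
\begin{enumerate}
\item Find a Fiedler vector $y$ of the observed graph.
\item Divide the nodes according to an optimal $2$-means clustering of the entries of $y$.
\end{enumerate}
Ties are broken by any fixed rule. The \emph{detectability} is the fraction of nodes labelled correctly, up to exchanging the two labels.

Chen and Hero \cite{CHnoisy} analyzed this method for two arbitrary communities with external edge probability $p$, observed through Erd\H{o}s--R\'enyi noise of density $q$. They found a transition from almost perfect to poor detection at a critical value $p^*$. For communities of equal size their formula for $p^*$ does not depend on $q$ in the limit, as they point out for the stochastic block model. There is a simple reason: the expected Laplacian of the noise is a multiple of the identity on $\cH$, so it does not change any eigenvector.

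That analysis locates $p^*$ up to an additive $o(1)$. If a community has algebraic connectivity $o(n)$, as every community with $o(n^2)$ edges does, it says only that $p^*\to0$. One may hope to sharpen it by showing that $p^*$ is independent of $q$ up to a factor $1+o(1)$. Failing that, one may hope that $p^*$ decreases with $q$, so that a given network has a critical noise level.

In this paper we show that neither improvement is possible. For $1/n\ll\kappa_n\ll(n\log n)^{-1/2}$, the normalized critical value $p^*/\kappa_n$ can converge to any nonnegative function of $q$ that is a pointwise limit of continuous functions, and to no other function. In particular, for any open or closed set $I\subseteq[0,1)$ there is a sequence of networks on which the method succeeds for $q\in I$ and is no better than guessing for $q\notin I$. Uniformly random edges can thus repair the method, break it, and repair it again, any number of times. At every other scale $\kappa_n\to0$ some positive continuous curve is impossible.

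The cause is the variance of the noise. Under the degree conditions of Theorem~\ref{thm:potential}, a node of noiseless degree $d_v$ acquires the potential $-nq/((1-q)d_v)$. This holds for arbitrary communities, and it resolves eigenvalue gaps far smaller than the norm of the noise. It also leads to examples of polylogarithmic degree, and to a correction of the method when $q$ is known.

\section{Network Model and Related Works}

Let $n$ be even, and let $G_1,G_2$ be deterministic connected simple graphs on $n/2$ nodes each. The noiseless network has adjacency matrix
\begin{equation}
A_S=\begin{bmatrix}A_{G_1}&C_S\\ C_S^T&A_{G_2}\end{bmatrix},
\end{equation}
where the entries of $C_S$ are independent Bernoulli$(p)$ variables. The observed matrix $A$ is obtained by inserting each absent edge independently with probability $q\in[0,1)$. This is the noise used in the real-data experiment of \cite{CHnoisy}. The additive version used in its analysis is treated below.

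Let $s$ be the unit vector equal to $n^{-1/2}$ on $G_1$ and to $-n^{-1/2}$ on $G_2$. Let $L_0$ be the Laplacian of the disjoint union of $G_1$ and $G_2$, and let $D=\operatorname{diag}(d_v)$ hold its degrees. Let $L_p$ be $p$ times the Laplacian of the complete bipartite graph between the communities. On $\cH$ we have $L_p=\frac{np}{2}(I+ss^T)$. Hence $L_0+L_p$ has eigenvalue $np$ at $s$, and its least eigenvalue on $\{\one,s\}^\perp$ is
\begin{equation}\label{eq:p0}
\frac{n(p+p_0)}{2},\qquad\text{where}\quad p_0=\frac2n\min_{i=1,2}\lambda_2(L_{G_i}).
\end{equation}
The two eigenvalues cross at $p=p_0$.

Put $\theta=q/(1-q)$, $\bar A=\E A_S$ and $W=(A-\E A)/(1-q)$. For a pair of nodes $\alpha=\{u,v\}$ put $b_\alpha=e_u-e_v$, so that $\sum_\alpha b_\alpha b_\alpha^T=nI-\one\one^T$. On $\cH$,
\begin{equation}\label{eq:M}
M:=\frac{L-nqI}{1-q}=L_0+L_p+F,\qquad F=\sum_\alpha W_\alpha b_\alpha b_\alpha^T .
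\end{equation}
Thus $y$ is a lowest eigenvector of $M$ on $\cH$. The variance of $W_\alpha$ is $\theta$ on internal non-edges, $0$ on internal edges, and $(\theta+p)(1-p)$ on external pairs. So the $W_\alpha$ are independent and centered, and
\begin{equation}\label{eq:W}
|W_\alpha|\le2+\theta,\qquad \Var W_\alpha\le\theta+p,\qquad |\Var W_\alpha-\theta|\le(1+\theta)\bar A_\alpha .
\end{equation}

Fix a positive sequence $\kappa=\kappa_n\to0$. A sequence of pairs $(G_1,G_2)$ has \emph{critical curve} $f:[0,1)\to[0,\infty]$ \emph{at scale} $\kappa$ if, for all fixed $q\in[0,1)$ and $x>0$, with $p=\min\{x\kappa,1\}$,
\begin{align*}
&\text{Case 1:}\quad x<f(q)\ \Longrightarrow\ |s^Ty|\to1\text{ in probability};\\
&\text{Case 2:}\quad x>f(q)\ \Longrightarrow\ |s^Ty|\to0\text{ in probability}.
\end{align*}
These are normalized forms of the two cases in \cite{CHnoisy}. The communities may not depend on $x$ or $q$. We say that $f$ is of \emph{Baire class one} if it is a pointwise limit of continuous functions with values in $[0,\infty)$. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

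\begin{theorem}\label{thm:main}
Let $\kappa=\kappa_n\to0$ be positive.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:range}
1/n\ll\kappa\ll(n\log n)^{-1/2}.
\end{equation}
Then every $f:[0,1)\to[0,\infty]$ of Baire class one is the critical curve at scale $\kappa$ of a sequence with $G_1\cong G_2$. For this sequence the detectability tends in probability to $1$ in Case 1 and to $1/2$ in Case 2.
\item[(b)] Every critical curve is of Baire class one.
\item[(c)] If $\liminf n\kappa<\infty$, every critical curve has $f(q)\in\{0,\infty\}$ for all $q>0$.
\item[(d)] If $\zeta=\limsup\kappa\sqrt{n\log n}\in(0,\infty]$, every critical curve has $f(q)\le f(0)+C_q/\zeta$, where $C_q<\infty$ depends only on $q$. If $\kappa\gg\sqrt{(\log n)/n}$, every critical curve is constant.
\end{enumerate}
In particular, all positive continuous functions occur as critical curves at scale $\kappa$ if and only if \eqref{eq:range} holds.
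\end{theorem}

The indicator of an open or closed set $I$ is of Baire class one. Taking $f$ to be twice this indicator and $p=\kappa$ gives the networks announced in the introduction.

In the additive model of \cite{CHnoisy}, $A=A_S+A_N$, where $A_N$ is an independent Erd\H{o}s--R\'enyi graph of density $q$. There \eqref{eq:W} and the identity $M=L_0+L_p+F$ hold with $\theta=q(1-q)$, $W=A-\E A$ and $M=L-nqI$. Sections~\ref{sec:analysis} and~\ref{sec:construction} use nothing else about the noise. So part (a) also holds in the additive model, for curves on $[0,1/2]$, where $q\mapsto\theta$ is injective.

The closest earlier works are \cite{CHnoisy}, its noiseless predecessor \cite{CHspectral}, and the extension to several communities in \cite{CHamos}. All of them locate the transition up to an additive $o(1)$, so Theorem~\ref{thm:main} does not contradict their formulas. Bhaskara et al.\ \cite{Bhaskara} prove exact recovery for arbitrary communities without background noise, given a spectral gap of at least $\sqrt n$ and further conditions. Stability of spectral partitions has been studied under random edge deletions \cite{PengYoshida}, edge flips \cite{Mukherjee} and diagonal perturbations \cite{Diagonal}. That added edges can improve community detection was observed experimentally in \cite{Abdolazimi}. Regularized spectral clustering \cite{Amini} also benefits from adding a weak complete graph, but that operation leaves the eigenvectors of the unnormalized Laplacian unchanged.

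The idea that centered noise has a deterministic second-order effect is well established. It appears in spiked random matrices \cite{BGN} and in homogenization with large random potentials \cite{Bal}. Liu, Wang and Wang \cite{LWW} study a bias of eigenspaces under heterogeneous noise. Here the noise is homogeneous, the signal need not have low rank, and the bias comes from the degrees of the signal graph. Our tools are standard: Schur complements, decoupling and matrix concentration. The proof of part (d) also uses the known tendency of Laplacian eigenvectors to localize under degree fluctuations \cite{Kawamoto}.

\section{Phase Transition Analysis}\label{sec:analysis}

We use the matrix Bernstein inequality \cite[Thm.~6.1.1]{Tropp}. Let $Z$ be a sum of independent centered $k_1\times k_2$ matrices $Z_\alpha$ of norm at most $r$, and let $\nu=\max\{\|\E ZZ^T\|,\|\E Z^TZ\|\}$. Then
\begin{equation}\label{eq:bernstein}
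\PP(\|Z\|\ge t)\le(k_1+k_2)e^{-t^2/(2\nu+2rt/3)},\qquad
\E\|Z\|\le\sqrt{2\nu\log(k_1+k_2)}+\tfrac r3\log(k_1+k_2).
\end{equation}
For bounded $\theta$ it gives, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:normF}
\|F\|\le C\big(\sqrt{n(\theta+p)\log n}+\log n\big).
\end{equation}

To cover sparse noise as well, we introduce a noise scale $\rho=\rho_n\in(0,1]$. Fixed $q$ corresponds to $\rho=1$. Suppose that $d_v\ge d$ for all $v$, and put
\[
\omega=\frac{n\rho}{d},\qquad \eta=\frac{\sqrt{n\rho\log n}}{d},\qquad \ell=\log\frac{8n}{d}.
\]
Throughout this section we assume, for a constant $C_0$, that
\begin{equation}\label{eq:assume}
\theta\le C_0\rho,\qquad np\le C_0\omega,\qquad \eta\to0,\qquad \ell/\omega\to0 .
\end{equation}
The last two conditions say that $d\ell\ll n\rho\ll d^2/\log n$. They imply $\omega\to\infty$, and $\omega\log n=\eta^2d\ll d$. Constants in this section depend only on $C_0$. A scalar added to an operator denotes a multiple of the identity.

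Define symmetric operators $V$ and $H$ on $\cH$ by
\begin{equation}\label{eq:H}
z^TVz=\sum_v\frac{n}{d_v}z_v^2+(\tr D^{-1})\|z\|^2,\qquad H=L_0+L_p-\theta V .
\end{equation}
The operator $H$ is deterministic, and $\|\theta V\|\le2C_0\omega$. The trace term only shifts its spectrum.

\begin{theorem}\label{thm:potential}
Assume \eqref{eq:assume}. There is a constant $a$ such that the following holds with probability $1-o(1)$, uniformly in $G_1,G_2,p,\theta$. For every symmetric $B$ on $\cH$ with $\|B\|\le2C_0\omega$, both $M+B+a\omega$ and $H+B+a\omega$ are at least $\omega$, and
\begin{equation}\label{eq:resolvent}
\omega\,\big\|(M+B+a\omega)^{-1}-(H+B+a\omega)^{-1}\big\|=o(1).
\end{equation}
Consequently, for every fixed $\gamma>0$, each lowest unit eigenvector of $M+B$ is within $o(1)$ of the span of those eigenvectors of $H+B$ whose eigenvalues are within $\gamma\omega$ of the least one.
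\end{theorem}

The theorem resolves gaps of order $\omega$, which is smaller than the bound \eqref{eq:normF} at $\theta=\rho$ by a factor of order $\eta/\log n$. The operator $B$ is needed only in Section~\ref{sec:estimator}. We first record a deterministic reduction.

\begin{lemma}\label{lem:schur}
Let $K$ be symmetric, and let $P$ be a spectral projector of $K$ such that $K\succeq\Lambda>0$ on $\ker P$. Let $R$ equal $K^{-1}$ on $\ker P$ and $0$ on the range of $P$. Suppose that $Y$ is symmetric, $K+Y\succeq\omega>0$, and $\max\{\|Y\|,\omega\}\le t\Lambda$ with $t\le1/2$. Then there is an operator $\Sigma\succeq\omega$ on the range of $P$ such that
\[
\|(K+Y)^{-1}-\Sigma^{-1}\oplus0\|\le 8t/\omega,\qquad
\|\Sigma-P(K+Y-YRY)P\|\le2t\,\|PYRYP\| .
\]
\end{lemma}

\begin{proof}
Write $X=K+Y$ in blocks, with index $1$ for the range of $P$ and $2$ for its kernel. Since $\|R^{1/2}YR^{1/2}\|\le t$, we have $X_{22}^{-1}=R^{1/2}(I+E)R^{1/2}$ with $\|E\|\le2t$. This gives the second estimate for the Schur complement $\Sigma=X_{11}-Y_{12}X_{22}^{-1}Y_{21}$. The inverse of $\Sigma$ is the first diagonal block of $X^{-1}$, so $\Sigma\succeq\omega$. With $Z=X_{22}^{-1}Y_{21}$,
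\[
X^{-1}=\begin{bmatrix}\Sigma^{-1}&-\Sigma^{-1}Z^T\\-Z\Sigma^{-1}&X_{22}^{-1}+Z\Sigma^{-1}Z^T\end{bmatrix}.
\]
The first estimate follows from $\|Z\|\le2t$ and $\|X_{22}^{-1}\|\le2/\Lambda\le2t/\omega$.
\end{proof}

For the rest of the section, let $P$ project onto the eigenvectors of $L_0$ in $\cH$ with eigenvalue at most $d/2$. Let $R$ invert $L_0$ on the eigenvectors with eigenvalue above $d/2$, and vanish on the others. Then $\|R\|\le2/d$, $RP=0$ and $R\one=0$.

\begin{lemma}\label{lem:second}
For large $n$, $\ \E\|PFP\|+\E\|PFRFP-\theta PVP\|\le C\sqrt{\omega\ell}=o(\omega)$.
\end{lemma}

\begin{proof}
\emph{Diagonal entries of $P$ and $R$.} Since $(L_0)_{vv}=d_v$ and $(L_0^2)_{vv}=d_v^2+d_v$, the spectral measure of $L_0$ at $e_v$ has mean $d_v$ and variance $d_v$. By Chebyshev's inequality it gives mass at most $4/d_v$ to $[0,d_v/2]$. For $\lambda>d_v/2$ we have $|1/\lambda-1/d_v|\le2|\lambda-d_v|/d_v^2$. Therefore
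\begin{equation}\label{eq:diag}
P_{vv}\le4/d,\qquad |R_{vv}-1/d_v|\le2d^{-3/2}+8d^{-2}.
\end{equation}
Write $P=UU^T$, where $U$ has $k$ orthonormal columns. Every row of $U$ has squared norm at most $4/d$, and $k\le4n/d$.

\emph{A linear estimate.} Let $U'$ be a fixed $n\times k$ matrix of norm at most $1$ whose rows have squared norm at most $4/d$. Let $\widetilde W_\alpha$ be independent centered variables, bounded by $C$, with variances at most $C\rho$. Then
\begin{equation}\label{eq:linear}
\E\Big\|\sum_\alpha\widetilde W_\alpha U^Tb_\alpha b_\alpha^TU'\Big\|\le C\sqrt{\omega\ell}.
\end{equation}
Indeed, $\|U^Tb_\alpha\|^2$ and $\|U'^Tb_\alpha\|^2$ are at most $16/d$, and $\sum b_\alpha b_\alpha^T\preceq n$. So \eqref{eq:bernstein} applies with $r\le C/d$, $\nu\le C\rho n/d=C\omega$ and $\log(2k)\le\ell$. Taking $U'=U$ and $\widetilde W=W$ bounds $\E\|PFP\|$.

\emph{Fluctuation of the quadratic term.} Expand
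\[
U^TFRFU=\sum_{\alpha,\alpha'}W_\alpha W_{\alpha'}(b_\alpha^TRb_{\alpha'})\,U^Tb_\alpha b_{\alpha'}^TU .
\]
The terms with $\alpha=\alpha'$, after centering, are covered by \eqref{eq:linear} with $\widetilde W_\alpha=(W_\alpha^2-\E W_\alpha^2)\,b_\alpha^TRb_\alpha$.

The sum of the other terms has expected norm at most $4\E\|U^TFRF'U\|$, where $F'$ is built from an independent copy $W'$. This is the usual decoupling argument \cite[Sec.~6.1]{Vershynin}. The sum is four times the average, over a uniformly random set $\mathcal I$ of pairs, of its part with $\alpha\in\mathcal I$ and $\alpha'\notin\mathcal I$. In that part one may replace $W_{\alpha'}$ by $W'_{\alpha'}$. The terms then missing from $U^TFRF'U$ have conditional mean zero, and Jensen's inequality applies.

Put $U'=RF'U$. Its row $v$ is the transpose of $\sum_\alpha W'_\alpha(b_\alpha^TRe_v)U^Tb_\alpha$. These summands have norm at most $Cd^{-3/2}$, and their total variance is at most $C\rho(16/d)n\|Re_v\|^2\le C\omega/d^2$. By \eqref{eq:bernstein} and \eqref{eq:normF}, with probability at least $1-n^{-9}$ we have $\|U'\|\le C\eta$, and all rows of $U'$ have norm at most
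\[
C\big(d^{-1}\sqrt{\omega\log n}+d^{-3/2}\log n\big)\le C\eta/\sqrt d .
\]
On this event we apply \eqref{eq:linear} conditionally on $F'$. Off this event we use $\|FRF'\|\le Cn^2$. Hence $PFRFP$ is within $C\sqrt{\omega\ell}$ of its mean, in expected norm.

\emph{Mean of the quadratic term.} For a unit vector $z$ in the range of $P$,
\[
\E\,z^TFRFz=\sum_{u<v}\Var(W_{uv})(z_u-z_v)^2(R_{uu}+R_{vv}-2R_{uv}).
\]
By \eqref{eq:W}, replacing every variance by $\theta$ changes this by at most $(C/d)\,z^T(L_0+L_p)z\le C$. We have $\sum_v(z_u-z_v)^2=nz_u^2+1$. Also $\sum_{u,v}(z_u-z_v)^2R_{uv}=0$, because $R\one=Rz=0$. The mean is therefore
\[
\theta\sum_uR_{uu}(nz_u^2+1)+O(1)=\theta z^TVz+O(1+\omega/\sqrt d),
\]
by \eqref{eq:diag}. Since $1\le\omega\le d$, the error is $O(\sqrt\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
By \eqref{eq:normF}, Lemma~\ref{lem:second} and Markov's inequality, with probability $1-o(1)$,
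\[
\|F\|\le C\eta d,\qquad\|PFP\|=o(\omega),\qquad\|PFRFP-\theta PVP\|=o(\omega).
\]
Work on this event. In particular $\|R^{1/2}FP\|^2\le C\omega$. For $z\in\cH$ put $z_1=Pz$ and $z_2=z-z_1$. For large $n$,
\[
|z_2^TFz_2|\le\tfrac12z_2^TL_0z_2,\qquad 2|z_2^TFz_1|\le\tfrac12z_2^TL_0z_2+2z_1^TFRFz_1 .
\]
It follows that $L_0+F\succeq-C\omega$ on $\cH$, so a suitable constant $a$ exists.

Put $B'=L_p+B+a\omega$, which has norm $O(\omega)$. Apply Lemma~\ref{lem:schur} on $\cH$ with $K=L_0$, $\Lambda=d/2$ and $t=C\eta$, first to $Y=F+B'$ and then to $Y=B'-\theta V$. Both $\|R^{1/2}B'\|^2$ and $\|R^{1/2}\theta V\|^2$ are $O(\omega^2/d)=o(\omega)$. The two Schur complements are thus
\[
P(L_0+B'+F-FRF)P+o(\omega)\qquad\text{and}\qquad P(L_0+B'-\theta V)P+o(\omega).
\]
They are at least $\omega$ and differ by $o(\omega)$, so their inverses differ by $o(1/\omega)$. This proves \eqref{eq:resolvent}.

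For the last claim, note that if $T,T'$ are symmetric and $z$ is a top unit eigenvector of $T'$, then
\begin{equation}\label{eq:rayleigh}
z^TTz\ge\lambda_{\max}(T)-2\|T-T'\| .
\end{equation}
So the squared mass of $z$ on eigenvalues of $T$ below $\lambda_{\max}(T)-\gamma'$ is at most $2\|T-T'\|/\gamma'$. Take $T=\omega(H+B+a\omega)^{-1}$ and $T'=\omega(M+B+a\omega)^{-1}$. Since $L_0s=0$, the least eigenvalue of $H+B$ is $O(\omega)$. A gap $\gamma\omega$ above it therefore corresponds to a gap $\gamma'$ for $T$ that is bounded below.
\end{proof}

\section{Networks with a Prescribed Critical Value}\label{sec:construction}

We first describe the construction informally. Attach a small set of degree $d_1$ weakly to a core of degree $d_c$. Comparing the energies of $s$ and of the indicator of this set under $H$ gives a critical value near $p_0+2\theta(1/d_c-1/d_1)$. Noise therefore helps when the small set has the higher degree. Several such sets give a minimum of linear functions of $\theta$, which is concave. To go beyond concave functions we divide the core into two tightly linked halves of different degrees. A slight tilt of $s$ towards the half of lower degree then gains an energy proportional to $\theta^2$, which the small sets do not share. On a compact interval, every smooth function is a concave function plus a multiple of $\theta^2$.

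\begin{proposition}\label{prop}
Let $\rho=\rho_n\in(0,1]$, and suppose that
\begin{equation}\label{eq:sparse}
\frac{\log(2/\rho)}{n}\ll\kappa\ll\sqrt{\frac{\rho}{n\log n}} .
\end{equation}
Fix an integer $k\ge2$ and a polynomial $\varphi$ that is positive on $[0,k]$. For all large even $n$ there is a connected graph $G$ on $n/2$ nodes with the following property. Let $G_1,G_2$ be copies of $G$, and let $p=x\kappa$ and $\theta=\tau\rho$ with $x,\tau\in[0,k]$. Then, with probability at least $1-1/k$:
\begin{enumerate}
\item[(i)] if $x\le\varphi(\tau)-2/k$, then $|s^Ty|\ge1-1/k$ and the detectability is at least $1-1/k$;
\item[(ii)] if $x\ge\varphi(\tau)+2/k$, then $|s^Ty|\le1/k$ and the detectability is at most $1/2+1/k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: tangent lines.} Choose $c>0$ such that $\varphi(\tau)-c\tau^2$ is concave on $[0,k]$. Take finitely many of its tangent lines $\psi_j(\tau)=a_j-m_j\tau$, $1\le j\le J$, such that
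\begin{equation}\label{eq:tangent}
\varphi(\tau)\le c\tau^2+\min_j\psi_j(\tau)\le\varphi(\tau)+1/k\qquad(0\le\tau\le k).
\end{equation}
Then $a_j\ge\varphi(0)>0$. Put $\delta=1/(5k\sqrt J)$. A large constant $h$ and a small constant $\varepsilon$ will be chosen in Step 4. Set
\[
\beta=h^2/c,\qquad v_0=1+h+\max_j|m_j|,\qquad v_\pm=v_0\pm h,\qquad v_j=v_0+m_j .
\]
All the $v_i$ are at least $1$.

\emph{Step 2: the graph.} Let $w=n\kappa/2$. Condition \eqref{eq:sparse} gives $w\to\infty$ and $w\log n\ll\rho/\kappa\ll n$. Divide the $n/2$ nodes into pendant blocks $S_1,\dots,S_J$ of size $\lfloor\varepsilon n/2\rfloor$ and two core blocks $S_+,S_-$ whose sizes differ by at most one.

On each block $S_i$ place a graph whose degrees and algebraic connectivity are all $(1+o(1))\,2\rho/(\kappa v_i)$. Such a graph exists. By \eqref{eq:bernstein}, the Laplacian of an Erd\H{o}s--R\'enyi graph with this expected degree is within $o(\rho/\kappa)$ of its mean with high probability.

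Next add links between blocks. Join $S_+$ to $S_-$ by a $\lfloor\beta w/2\rfloor$-regular bipartite graph, omitting one node if necessary. Join each $S_j$ to a subset of $S_+$ of the same size by a $\lfloor a_jw\rfloor$-regular bipartite graph. The resulting graph $G$ is connected. Each node has $O(w)$ links, so
\begin{equation}\label{eq:potential}
\theta n/d_u=(1+o(1))\,\tau wv_i\qquad(u\in S_i).
\end{equation}
The minimum degree $d$ has order $\rho/\kappa$. Hence $\omega$ has order $w$, $\eta$ has order $\kappa\sqrt{n\log n/\rho}$, and $\ell=\log(w/\rho)+O(1)$. So \eqref{eq:assume} holds uniformly for $x,\tau\in[0,k]$. All limits below are uniform on this square.

\emph{Step 3: reduction to a fixed dimension.} Let $\cU\subset\cH$ consist of the vectors that are constant on each of the $2(J+2)$ blocks, and let $H_\cU$ be the compression of $H$ to $\cU$. Let $K$ be the Laplacian of the edges inside blocks. On $\cH$ its kernel is $\cU$, its other eigenvalues are at least a constant times $d$, and $\|H-K\|=O(\omega)$. Lemma~\ref{lem:schur} with $Y=H-K+a\omega$ and $t=O(\omega/d)$, together with \eqref{eq:resolvent}, gives
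\begin{equation}\label{eq:finite}
\omega(M+a\omega)^{-1}=\omega(H_\cU+a\omega)^{-1}\oplus0+o(1)
\end{equation}
in norm, with probability $1-o(1)$.

Let $z_{r,i}$ be the coordinate of a vector along the normalized indicator of block $i$ in community $r$. In these coordinates $\one/\sqrt n$ and $s$ converge to vectors with entries $\sqrt{\pi_i/2}$ and $(-1)^{r-1}\sqrt{\pi_i/2}$, where $\pi_j=\varepsilon$ and $\pi_\pm=(1-J\varepsilon)/2$. Denote these limits by $o_\varepsilon$ and $s_\varepsilon$. By \eqref{eq:H} and \eqref{eq:potential}, the quadratic form of $H_\cU/w$, minus the scalar $x-\tau v_0-\theta\tr D^{-1}/w$, converges to
\begin{equation}\label{eq:Q}
Q_\varepsilon(z)=x(s_\varepsilon^Tz)^2+\sum_{r=1}^2\Big[\frac\beta2(z_{r,+}-z_{r,-})^2-\tau h(z_{r,+}^2-z_{r,-}^2)
+\sum_{j=1}^J\Big(a_j\big(z_{r,j}-\sqrt{\varepsilon/\pi_+}\,z_{r,+}\big)^2-\tau m_jz_{r,j}^2\Big)\Big]
\end{equation}
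on the hyperplane $o_\varepsilon^\perp$. Call a unit vector in this hyperplane \emph{$\gamma$-optimal} if its value is within $\gamma$ of the minimum over such vectors. By \eqref{eq:finite} and \eqref{eq:rayleigh}, for every fixed $\gamma>0$, with probability $1-o(1)$ the vector $y$ is within $o(1)$ of a $\gamma$-optimal vector.

\emph{Step 4: choice of $h$ and $\varepsilon$.} Consider \eqref{eq:Q} at $\varepsilon=0$. Put $u_r=(z_{r,+}-z_{r,-})/\sqrt2$. On $o_0^\perp$ use the orthonormal coordinates $s_0^Tz$, $(u_1-u_2)/\sqrt2$, $(u_1+u_2)/\sqrt2$ and the $2J$ pendant coordinates. The matrix of $Q_0$ is
\begin{equation}\label{eq:matrix}
\begin{bmatrix}x&-\tau h\\-\tau h&\beta\end{bmatrix}\oplus[\beta]\oplus\bigoplus_{j=1}^J\psi_j(\tau)I_2 .
\end{equation}
Let $h\to\infty$, recalling that $\beta=h^2/c$. The lower eigenvalue $\lambda\le x$ of the first block solves $\lambda=x-\tau^2h^2/(\beta-\lambda)$. It tends to $x-c\tau^2$, and its eigenvector tends to $s_0$. The other two core eigenvalues are at least $\beta$ and tend to infinity. By \eqref{eq:tangent},
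\[
x-c\tau^2\le\min_j\psi_j(\tau)-2/k\ \text{ in (i)},\qquad
x-c\tau^2\ge\min_j\psi_j(\tau)+1/k\ \text{ in (ii)}.
\]
We can therefore fix $h$, and then $\gamma>0$, such that every $2\gamma$-optimal vector for $Q_0$ is within $\delta/3$ of $\pm s_0$ in (i), and within $\delta/3$ of the span of the pendant coordinates in (ii).

The form $Q_\varepsilon$ and the vectors $o_\varepsilon,s_\varepsilon$ are continuous at $\varepsilon=0$. Fix $0<\varepsilon\le1/(25k^2J^2)$ so small that the same holds for the $\gamma$-optimal vectors of $Q_\varepsilon$, with $s_\varepsilon$ and $\delta/2$ in place of $s_0$ and $\delta/3$. By Step 3, with probability $1-o(1)$, the vector $y$ is within $\delta$ of $\pm s$ in (i), and within $\delta$ of the span of the pendant indicators in (ii).

\emph{Step 5: the clustering.} For a nonempty proper set $S$ of nodes, let $\chi_S$ be the unit vector proportional to $\one_S-(|S|/n)\one$. The $2$-means cost of $(S,S^c)$ is $1-(\chi_S^Ty)^2$, so the method maximizes $|\chi_S^Ty|$.

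In (i), $s$ is one of the vectors $\chi_S$. So the optimal $\chi_S$ is, up to sign, within $\delta$ of $y$ and within $2\delta$ of $s$. Each mislabelled node contributes at least $1/n$ to the squared distance from $s$. The detectability is thus at least $1-4\delta^2\ge1-1/k$, and $|s^Ty|\ge1-\delta$.

In (ii), the pendant blocks contain at most $J\varepsilon n$ nodes in total. Hence $|s^Ty|\le\delta+\sqrt{J\varepsilon}\le1/k$. The squares of the $2J$ pendant coordinates of $y$ sum to at least $1/2$. Since $y\perp\one$, some pendant block $S$ has $|\chi_S^Ty|\ge1/(2\sqrt J)$. If instead both $S$ and $S^c$ have at least $n/k$ nodes, then $\|\chi_S\|_\infty\le\sqrt{k/n}$, and
\[
|\chi_S^Ty|\le\delta+\sqrt{kJ\varepsilon}\le\frac{2}{5\sqrt J}.
\]
So one side of the optimal partition has fewer than $n/k$ nodes, and the detectability is at most $1/2+1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
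Take $\rho=1$, so that \eqref{eq:sparse} is \eqref{eq:range}. Let $f_k\to f$ pointwise, with $f_k$ continuous and nonnegative. By the Weierstrass theorem there are polynomials $\varphi_k$, positive on $[0,k]$, with $|\varphi_k(\theta)-f_k(\theta/(1+\theta))|\le1/k$ there. Choose $n_2<n_3<\cdots$ such that Proposition~\ref{prop} holds for $(k,\varphi_k)$ whenever $n\ge n_k$. For $n_k\le n<n_{k+1}$ use the graph it supplies.

Fix $q$ and $x\ne f(q)$, and put $\theta=q/(1-q)$. Then $\varphi_k(\theta)\to f(q)$. For all large $k$, the pair $(x,\theta)$ satisfies the hypothesis of (i) if $x<f(q)$, and that of (ii) if $x>f(q)$. The claim follows.
\end{proof}

The same argument applies to any $\rho$ satisfying \eqref{eq:sparse}. It realizes every Baire class one function of $\tau=\theta/\rho\in[0,\infty)$ as the normalized critical value. For example, $n\rho=\log^6n$ and $n\kappa=\log^2n$ are allowed. The phenomenon therefore also occurs in networks of polylogarithmic degree.

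\section{Upper and Lower Bounds on the Critical Scale}

We now prove the remaining parts of Theorem~\ref{thm:main}. The communities are arbitrary, no degree condition is imposed, and $f$ is their critical curve.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each $n$, $\E|s^Ty|$ is a polynomial in $(p,q)$ with values in $[0,1]$. Let $g_n(q)=\int_0^\infty e^{-x}\,\E|s^Ty|\,dx$, where $p=\min\{x\kappa,1\}$. By dominated convergence, $g_n$ is continuous and $g_n(q)\to1-e^{-f(q)}$. So the continuous functions $-\log(1-(1-1/n)g_n)$ converge pointwise to $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Pass to a subsequence on which $n\kappa$ is bounded. Suppose that $q>0$ and $0<x<f(q)<x'$. The laws $\PP_x$ and $\PP_{x'}$ of the observed graph differ only on the $n^2/4$ external pairs. There the edge probabilities are $q+O(\kappa)$, so the likelihood ratio has second moment $(1+O(\kappa^2))^{n^2/4}=O(1)$. By Cauchy--Schwarz, $\PP_{x'}(\mathcal E)^2\le C\,\PP_x(\mathcal E)$ for every event $\mathcal E$. For $\mathcal E=\{|s^Ty|\le1/2\}$ the left side tends to $1$ and the right side to $0$, a contradiction.
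\end{proof}

Part (d) follows from a bound on how much noise can help.

\begin{lemma}\label{lem:help}
Fix $q\in(0,1)$, and let $p=p_n\to0$. If $|s^Ty|\to1$ in probability, then $p\le p_0+C_q/\sqrt{n\log n}$ for all large $n$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $q$. Regard $M=L_0+L_p+F$ as an $n\times n$ matrix, so that $M\one=0$. Write $My=\mu y$. Put $\xi=Fs$ and $r_v=F_{vv}=\sum_uW_{uv}$. Then $\xi_v$ is $\pm2/\sqrt n$ times the sum of $W_{uv}$ over the other community. Independence and boundedness give
\begin{equation}\label{eq:moments}
\E\xi_v^4\le C,\qquad\E r_v^4\le Cn^2,\qquad\E\xi\xi^T\preceq\frac Cn\sum_\alpha b_\alpha b_\alpha^T\preceq C .
\end{equation}
Since $(M-np)s=\xi$, we have $|\mu-np|\,|s^Ty|\le\|\xi\|$. Thus $(\mu-np)/\sqrt n$ is bounded in probability.

Let $\Delta=\frac1{11}\sqrt{\theta n\log n}$, and call $v$ \emph{low} if $d_v\le np/2+\Delta$. We claim that for large $n$ there are fewer than $\sqrt n$ low nodes. Otherwise, along a subsequence, fix a set $T$ of $\lceil\sqrt n\rceil$ low nodes. The sums $\sum_{u\notin T}W_{uv}$, $v\in T$, are independent, and the external pairs give each of them variance at least $\theta n/3$. By the Berry--Esseen theorem, whose error here is $O(n^{-1/2})$, each sum is at most $-3\Delta$ with probability at least $n^{-1/4}$. Pairs inside $T$ contribute $O(\sqrt n)$ to $r_v$. So with probability $1-o(1)$ some $v\in T$ has $r_v\le-2\Delta$, and hence $M_{vv}=d_v+np/2+r_v\le np-\Delta$. The test vector $e_v-\one/n$ gives
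\[
\mu\le\frac{M_{vv}}{1-1/n}\le np-\Delta+2 .
\]
Since $\Delta\gg\sqrt n$, this is a contradiction, and the claim follows.

Let $\Gamma$ be diagonal, with entry $0$ at low nodes and $1/(d_v-np/2)$ elsewhere. Put $g=\Gamma\xi$. Then $\|\Gamma\|\le1/\Delta$ and $\E\|g\|^2\le C/\log n$. Since $M-np=(D-np/2)-\bar A+\operatorname{diag}(r)-W$,
\[
(M-np)(s-g)=\xi_{\rm low}+\bar Ag-\operatorname{diag}(r)g+Wg,
\]
where $\xi_{\rm low}$ is the restriction of $\xi$ to the low nodes. The entries of $\bar A$ lie in $[0,1]$, so \eqref{eq:moments} gives
\[
\E\|\xi_{\rm low}\|^2\le C\sqrt n,\qquad
\E\|\bar Ag\|^2\le C\|\bar A\Gamma\|_{\rm F}^2\le\frac{Cn^2}{\Delta^2},\qquad
\E\|\operatorname{diag}(r)g\|^2\le\frac{Cn^2}{\Delta^2}.
\]
A symmetric matrix with independent, bounded, centered entries has norm $O(\sqrt n)$ with probability $1-o(1)$ \cite[Cor.~4.4.8]{Vershynin}, and this applies to $W$. By Markov's inequality, $\|(M-np)(s-g)\|\le C\sqrt{n/\log n}$ with probability at least $0.9$. Take the inner product with $y$, and use that $|y^T(s-g)|\to1$ in probability. For large $n$, with probability at least $0.8$,
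\begin{equation}\label{eq:mulower}
\mu\ge np-C\sqrt{n/\log n}.
\end{equation}

Finally, let $z$ be a unit Fiedler vector of the community attaining the minimum in \eqref{eq:p0}, extended by zero. Then $\mu\le n(p+p_0)/2+z^TFz$. The last term is a sum of independent centered variables, each bounded by a constant. It is at most $C$ with probability at least $0.4$: use Berry--Esseen if its variance exceeds a large constant, and Chebyshev otherwise. This event meets the event \eqref{eq:mulower}. Hence $n(p-p_0)/2\le C\sqrt{n/\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Suppose that, at a given $q$, $\|F\|/(n\kappa)\to0$ in probability for every fixed $x$. Consider any subsequence on which $p_0/\kappa\to x_0\in[0,\infty]$. The vector $y$ minimizes the form of $L_0+L_p$ on the unit sphere of $\cH$ up to $2\|F\|$. By \eqref{eq:p0}, $|s^Ty|$ tends to $1$ for $x<x_0$ and to $0$ for $x>x_0$. So $x_0=f(q)$, and therefore $p_0/\kappa\to f(q)$.

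If $\kappa\gg\sqrt{(\log n)/n}$, then \eqref{eq:normF} shows that this applies at every $q$. So $f$ is constant.

In general, pass to a subsequence on which $\kappa\sqrt{n\log n}\to\zeta$. Then $n\kappa\gg\log n$, and \eqref{eq:normF} shows that the argument applies at $q=0$. Thus $p_0/\kappa\to f(0)$ on this subsequence. For $q>0$ and $0<x<f(q)$, Lemma~\ref{lem:help} gives $x\le f(0)+C_q/\zeta$.
\end{proof}

\section{An Empirical Estimator of the Noise Potential}\label{sec:estimator}

When $q$ is known, the potential in \eqref{eq:H} can be estimated from the observed degrees and cancelled. Define
\begin{equation}
\widehat d_v=\frac{(A\one)_v-q(n-1)}{1-q},\qquad \widehat L=L+qn\operatorname{diag}(1/\widehat d_v).
\end{equation}
Let $\widehat y$ minimize $z^T\widehat Lz$ over the unit vectors of $\cH$.

\begin{corollary}
Assume \eqref{eq:assume}, and suppose that $n|p-p_0|\ge c\,\omega$ for a constant $c>0$. Then, in probability, $|s^T\widehat y|\to1$ if $p<p_0$, and $|s^T\widehat y|\to0$ if $p>p_0$.
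\end{corollary}

\begin{proof}
We have $\widehat d_v=d_v+np/2+F_{vv}$. By \eqref{eq:normF}, $\widehat d_v=(1+O(\eta))d_v$ for all $v$ with probability $1-o(1)$. Let $B$ be the compression of $\theta n\operatorname{diag}(1/\widehat d_v)$ to $\cH$. Then $\|B\|\le2C_0\omega$, $\widehat y$ is a lowest eigenvector of $M+B$, and
\[
H+B=L_0+L_p-\theta\tr D^{-1}+O(\eta\omega).
\]
By \eqref{eq:p0}, the eigenvalue of $L_0+L_p$ at $s$ and its least eigenvalue on $\{\one,s\}^\perp$ differ by at least $c\omega/2$. The former is smaller exactly when $p<p_0$. Apply Theorem~\ref{thm:potential} and let $\gamma\to0$.
\end{proof}

\section{Conclusion}

For two communities of equal size and $1/n\ll\kappa_n\ll(n\log n)^{-1/2}$, the critical curves of spectral community detection at scale $\kappa_n$ are exactly the functions of Baire class one. In this range, no theorem for arbitrary communities can assert that the critical value is independent of the noise or monotone in it, or that a network has a single critical noise level. For fixed insertion probabilities the range is sharp at both ends. The dependence comes from a degree-dependent potential, which can be removed under the assumptions of Section~\ref{sec:estimator}. We have not classified the curves at scales between $(n\log n)^{-1/2}$ and $\sqrt{(\log n)/n}$, and we do not claim that the range \eqref{eq:sparse} is sharp when $\rho\to0$.

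\end{document}
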